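# A Short Proof of Consistency for Feature Elimination in Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the risk-based recursive feature elimination algorithm of Dasgupta, Goldberg and Kosorok finds the correct feature space and attains the minimal risk. The proof replaces one observation by an independent copy and applies the Cauchy–Schwarz and Markov inequalities. It uses no empirical process theory and no entropy condition. The original proof imposes two restrictions that are missing from the original statement. We weaken both, and show by counterexamples that neither can simply be omitted.

## 1. Introduction

A kernel machine ordinarily uses every input feature, including those that carry no information about the response. Recursive feature elimination (RFE), introduced by Guyon et al. [2002], discards such features one at a time. Dasgupta, Goldberg and Kosorok [2019, hereafter DGK] proposed a variant, risk-RFE, which deletes the feature whose removal raises the regularized empirical risk the least. Their main theorem says that this algorithm is consistent when the dimension is fixed.

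DGK control the empirical risk uniformly over a growing ball of functions. Following Steinwart and Christmann [2008], they combine Talagrand's inequality, symmetrization and an entropy bound for Rademacher averages. They then derive oracle inequalities and follow the algorithm through a chain of conditional probabilities. We know of no other published proof. However, the algorithm consults only the *minimum values* of finitely many strongly convex problems, and these can be controlled without any uniform bound.

The tool for doing so is replace-one stability, which is well known in learning theory [Bousquet and Elisseeff, 2002; Zhang, 2003; Shalev-Shwartz et al., 2010]. The arguments closest to ours are those of Srebro, Sridharan and Tewari [2010] and Shalev-Shwartz and Ben-David [2014, Chapter 13], and we claim no novelty for the method. Our contributions are the following.

(1) We give a **self-contained proof of consistency**, both in nested or dense models and under DGK's more general path assumption. Its only probabilistic estimate is one first-moment lemma, proved here in full.

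(2) We **remove the entropy condition**, and treat all convex, locally Lipschitz losses by a single argument.

(3) We show that **the original statement needs a correction**. Read literally, it is false. Our theorem contains the statement under the restrictions that DGK's own proof imposes, and allows more general losses and regularization sequences.

Section 2 states the algorithm and the theorem, and Section 3 treats nested and dense models. Section 4 specializes to common losses, and Section 5 gives the counterexamples. The theorem is proved in Section 6, with the supporting proofs in the Appendix, and Section 7 compares the argument with the original. The proof does not depend on Sections 4 and 5. All comments on DGK refer to the arXiv text.

## 2. The risk-RFE algorithm

### 2.1. Mathematical formulation

Let $D=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\mathcal Y\subseteq\mathbb R^d\times\mathbb R$, where $d$ is fixed. We keep DGK's standing assumptions.

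- The loss $L(x,y,t)\ge0$ is measurable, is convex in $t$, and satisfies $L(x,y,0)\le1$. For every $a>0$ it is Lipschitz in $t\in[-a,a]$, with a constant $c_L(a)$ that does not depend on $(x,y)$.
- $H$ is the separable reproducing kernel Hilbert space (RKHS) of a measurable kernel $k$ with $\|k\|_\infty\le1$.

For $z=(x,y)$ write $\ell(z,f)=L(x,y,f(x))$. The risk and the empirical risk are
$$\mathcal R_P(f)=E\,\ell(Z,f),\qquad \mathcal R_D(f)=\frac1n\sum_{i=1}^n\ell(Z_i,f).$$

For $J\subseteq\{1,\dots,d\}$, let $\pi_J$ set the coordinates in $J$ to zero. As is implicit in DGK, $\pi_J$ maps $\mathcal X$ into itself. For a class $\mathcal G$ of functions put $\mathcal G^J=\{f\circ\pi_J:f\in\mathcal G\}$. The space $H^J$ is an RKHS with norm $\|g\|_{H^J}=\min\{\|f\|_H:f\circ\pi_J=g\}$. Set
$$\mathcal R^*_J=\inf_{f\in H^J}\mathcal R_P(f),\qquad \mathcal R^*=\mathcal R^*_\emptyset .$$

For $\lambda>0$ and $Q\in\{P,D\}$, define
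$$F^J_Q(f)=\lambda\|f\|_{H^J}^2+\mathcal R_Q(f),\qquad f^J_Q=\operatorname*{arg\,min}_{f\in H^J}F^J_Q(f),\qquad V_Q(J)=F_Q^J(f_Q^J).$$
Appendix A checks that these are well defined. The approximation error is
$$A^J(\lambda)=V_P(J)-\mathcal R^*_J\ge0.$$
It tends to $0$ as $\lambda\to0$, because $\limsup_{\lambda\to0}V_P(J)\le\mathcal R_P(f)$ for each fixed $f\in H^J$.

### 2.2. The algorithm

**Algorithm 1** (risk-RFE, DGK). Take $\lambda=\lambda_n$ and a threshold $\delta_n$, and begin with $J=\emptyset$.

1. Find $i\notin J$ that minimizes the increment $V_D(J\cup\{i\})-V_D(J)$.
2. If this increment exceeds $\delta_n$, or if no feature is left, stop. Otherwise add $i$ to $J$ and repeat.

Let $\widehat J$ be the final set, and let $\widehat f=f_D^{\widehat J}$ be the chosen function.

### 2.3. Consistency results

A class $\mathcal G$ is *nested* if $\mathcal G^{J'}\subseteq\mathcal G^J$ whenever $J\subseteq J'$. DGK state their theorem under the first condition below and prove it under the second.

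**Condition 1.** $H$ is nested, or is dense in a nested class for the uniform norm. The set $J_*$ is the unique maximal set $J$ with $\mathcal R^*_J=\mathcal R^*$.

**Condition 2.** There are a set $J_*$, a constant $\epsilon_0>0$ and a family $\mathcal J$ of subsets of $J_*$, containing $\emptyset$ and $J_*$, such that:

- (A1) every $J\in\mathcal J$ has $\mathcal R^*_J=\mathcal R^*$ and, unless $J=J_*$, has an extension $J\cup\{i\}\in\mathcal J$ with $i\notin J$;
- (A2) every $J\notin\mathcal J$ has $\mathcal R^*_J\ge\mathcal R^*+\epsilon_0$.

DGK's assumptions (A1) and (A2) give Condition 2, with $\mathcal J$ the union of their paths from $\emptyset$ to $J_*$. Lemma 3 shows that Condition 1 implies Condition 2, so a constant $\epsilon_0$ is available in both cases.

To measure the growth of the loss, choose $K(\lambda)\ge1$ such that, for all $(x,y)$ and all $|s|,|t|\le\lambda^{-1/2}$,
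$$|L(x,y,s)-L(x,y,t)|^2\le K(\lambda)\,(s-t)^2\,\{1+L(x,y,s)+L(x,y,t)\}.\tag{1}$$
This is always possible, since $K(\lambda)=\max\{1,c_L(\lambda^{-1/2})^2\}$ works. Inequality (1) is a local variant of the self-bounding property used by Srebro, Sridharan and Tewari [2010], and of the square-root Lipschitz property of Zhou et al. [2023]. Put
$$\rho_n=\frac{K(\lambda_n)}{n\lambda_n}.$$
For Lipschitz losses and for least squares, $K$ can be taken constant. In those cases $\rho_n\to0$ is exactly DGK's requirement $n\lambda_n\to\infty$.

**Theorem 1.** *Assume Condition 1 or Condition 2. Let $\lambda_n\to0$ and $\rho_n\to0$, and suppose that*
$$\liminf_{n\to\infty}\delta_n>0,\qquad \delta_n\le\epsilon_0-A^{J_*}(\lambda_n)-\sqrt{\rho_n}\quad\text{for all large }n.\tag{2}$$
*Then:*

1. *The algorithm finds the correct feature space: $\Pr(\widehat J=J_*)\to1$.*
2. *The chosen function attains the minimal risk in $H$: $\mathcal R_P(\widehat f)\to\mathcal R^*$ in probability. Its regularized risk $F_P^{\widehat J}(\widehat f)$ and its regularized empirical risk $V_D(\widehat J)$ also converge to $\mathcal R^*$ in probability.*

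DGK's thresholds are special cases.

**Corollary 2.** *Assume Condition 1 or Condition 2, let $\lambda_n\to0$ and $\rho_n\to0$, and let $\beta\in(0,1]$. Both conclusions of Theorem 1 hold in each of the following cases.*

*(a) $\delta_n$ is any sequence of the form $\epsilon_0-O(n^{-\beta/(2\beta+1)})$, and $\epsilon_0$ is not the largest constant for which (A2) holds.*

*(b) $K$ is bounded, $A^{J_*}(\lambda)\le c\lambda^\beta$, $\lambda_n\asymp n^{-1/(2\beta+1)}$, and $\delta_n=\epsilon_0-Cn^{-\beta/(2\beta+1)}$ for a sufficiently large constant $C$. Here $\epsilon_0$ is any constant for which (A2) holds.*

*Proof.* For (a), apply Theorem 1 with a larger admissible constant in place of $\epsilon_0$. For (b), note that $A^{J_*}(\lambda_n)+\sqrt{\rho_n}=O(n^{-\beta/(2\beta+1)})$. ∎

*Remark 1.* Theorem 1 of DGK is printed for every convex, locally Lipschitz loss and every sequence with $\lambda_n\to0$ and $n\lambda_n\to\infty$. Its proof (their Appendix C.3) imposes two restrictions:

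- It uses the bound $c_L(\lambda^{-1/2})\lambda^{-1/2}+1\le2\lambda^{-1/2}$. This forces $c_L(\lambda^{-1/2})\le1$, so that $K=1$ is allowed.
- It takes $\lambda_n\asymp n^{-1/(2\beta+1)}$.

With these restrictions their theorem is contained in Corollary 2(b), and its entropy hypothesis is not needed. Without them the printed statement is false, as Examples 1 and 2 show.

## 3. RFE in nested or dense models

The only consequence of nestedness or denseness that we need is that deleting features cannot lower the minimal risk.

**Lemma 3.** *Condition 1 implies Condition 2, with $\mathcal J=\{J:J\subseteq J_*\}$.*

*Proof.* Let $H$ be dense in the nested class $\mathcal G$, taking $\mathcal G=H$ if $H$ is nested. Let $J\subseteq J'$ and $g\in H^{J'}$. Then $g\in\mathcal G^{J'}\subseteq\mathcal G^J$, so $g=u\circ\pi_J$ for some $u\in\mathcal G$. Choose $u_m\in H$ converging uniformly to $u$. The functions $u_m\circ\pi_J\in H^J$ converge uniformly to the bounded function $g$, so their risks converge to $\mathcal R_P(g)$. Hence $\mathcal R_J^*\le\mathcal R^*_{J'}$.

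It follows that $\mathcal R^*_J=\mathcal R^*$ for $J\subseteq J_*$. Every other $J$ has $\mathcal R^*_J>\mathcal R^*$, since $J_*$ is the unique maximal set. There are finitely many such $J$, so (A2) holds for some $\epsilon_0>0$. ∎

## 4. Case studies

### 4.1. Case Study 1: Lipschitz losses

The hinge, logistic and $\epsilon$-insensitive losses are $1$-Lipschitz, so $K=1$. Theorem 1 covers every sequence with $\lambda_n\to0$ and $n\lambda_n\to\infty$. For $\lambda_n=n^{-1/(2\beta+1)}$, any $C\ge c+1$ works in Corollary 2(b).

### 4.2. Case Study 2: Least squares and higher powers

Suppose that $L=u^2$, where $u$ is $M$-Lipschitz in $t$ on $[-\lambda^{-1/2},\lambda^{-1/2}]$. Since $(a^2-b^2)^2\le2(a-b)^2(a^2+b^2)$, inequality (1) holds with $K=\max\{1,2M^2\}$. Thus $K=2$ for the least squares and squared hinge losses, and the same range of $\lambda_n$ is covered.

For $L=|y-t|^q$ with $q>2$ and $|y|\le1$, the same observation gives $K(\lambda)=O(\lambda^{1-q/2})$. Theorem 1 then applies to $\lambda_n=n^{-\gamma}$ for $0<\gamma<2/q$.

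## 5. Necessity of the assumptions

Both examples below satisfy every hypothesis printed in DGK's theorem. In both, $J_*=\emptyset$, which DGK explicitly allow.

### 5.1. Necessity of a growth restriction

The first example shows that $\rho_n\to0$ cannot be replaced by $n\lambda_n\to\infty$. It also shows that the exponent $2/q$ in Section 4.2 is sharp.

*Example 1.* Let $L=|y-t|^q$ with $q>2$, and let $\lambda_n=n^{-\gamma}$ with $2/q<\gamma<1$. Choose positive $r,\theta,\eta$ such that
$$r<q,\qquad r\theta>1,\qquad 2(1+\eta)\theta<\gamma.$$
Take $\mathcal X=[0,1]^2$ and $\mathcal Y=\{0,1\}$. Let $\Pr(N=j)=p_j=(1-2^{-r})2^{-rj}$ for $j\ge0$, and set $X=(1,2^{-N})$ and $Y=1\{N=0\}$. With $I_j(x)=1\{x_2=2^{-j}\}$, define
$$\phi_0(x)=\tfrac12x_1I_0(x),\qquad \phi_j=2^{-\eta j}(I_j+2^{-j}I_0)\quad(j\ge1).$$
The kernel $k(x,x')=\sum_j\phi_j(x)\phi_j(x')$ is bounded by $1$. Its RKHS consists of the functions $\sum_jw_j\phi_j$ with $w\in\ell_2$, and the norm is $\|w\|_2$. This space is nested, because $H^{\{1\}}$ is the subspace $w_0=0$ and $H^{\{2\}}=H^{\{1,2\}}=\{0\}$.

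On the unit ball, dropping the terms with $j\ge m\ge1$ costs at most $2^{-\eta m}$ in the uniform norm. The remaining coefficient vectors have a $2^{-\eta m}$-net of size at most $(3\cdot2^{\eta m})^m$. So the $i$th entropy number of the ball in the uniform norm is $O(2^{-b\sqrt i})$ for some $b>0$. DGK's entropy condition, which asks for a bound $ai^{-1/(2p)}$, therefore holds.

Since $Y=2\phi_0(X)$, we have $\mathcal R^*=0$ and $A^\emptyset(\lambda)\le4\lambda$. Also $\mathcal R^*_{\{2\}}=\mathcal R^*_{\{1,2\}}=p_0>0$. For $f\in H^{\{1\}}$, the values $t_j=f(1,2^{-j})$ satisfy $t_0=\sum_{j\ge1}2^{-j}t_j$, and $\mathcal R_P(f)=p_0|1-t_0|^q+\sum_{j\ge1}p_j|t_j|^q$. Therefore
$$1\le|1-t_0|+\sum_{j\ge1}2^{-j}|t_j|\le\mathcal R_P(f)^{1/q}\sum_{j\ge0}2^{-j}p_j^{-1/q}.$$
The last series converges because $r<q$. Thus $\mathcal R^*_{\{1\}}>0$, and $J_*=\emptyset$.

Now put $j_n=\lceil\theta\log_2n\rceil$ and
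$$g_n=2^{(1+\eta)j_n}\phi_{j_n}=I_0+2^{j_n}I_{j_n}\in H^{\{1\}}.$$
With probability at least $1-np_{j_n}\to1$, no observation has $N=j_n$, and then $\mathcal R_D(g_n)=0$. Moreover $\lambda_n\|g_n\|^2=O(n^{2(1+\eta)\theta-\gamma})\to0$. Hence $V_D(\{1\})\to0$ in probability, while $V_D(\emptyset)\ge0$.

Whenever $\liminf\delta_n>0$, the algorithm therefore deletes a feature with probability tending to $1$. In that event $\widehat J\ne J_*$ and $\mathcal R_P(\widehat f)\ge\epsilon_0$, so both conclusions fail. Taking $q=8$ and $\gamma=1/3$ shows that this happens even for $\lambda_n=n^{-1/(2\beta+1)}$, with $\beta=1$.

### 5.2. Necessity of matching the threshold to $\lambda_n$

*Example 2.* Take $\mathcal X=[0,1]$, $k(x,x')=xx'$, the hinge loss, and $X=Y=1$. Then $\mathcal R^*=0$ and $\mathcal R^*_{\{1\}}=1$, so $J_*=\emptyset$ and we may take $\epsilon_0=1$. For $\lambda\le1/2$,
$$V_D(\emptyset)=A^\emptyset(\lambda)=\min_w\{\lambda w^2+(1-w)_+\}=\lambda,\qquad V_D(\{1\})=1.$$
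Thus $\beta=1$, and the algorithm keeps the feature exactly when $\delta_n<1-\lambda_n$. If $\lambda_n=n^{-1/4}$, every threshold $\delta_n=\epsilon_0-O(n^{-1/3})$ eventually deletes it, and both conclusions fail.

## 6. Theoretical results

### 6.1. A first-moment bound

The following lemma concerns a single kernel machine. It is proved in Appendix B.

**Lemma 4.** *Fix $J$, $n$ and $\lambda$, and suppose that $\rho=K(\lambda)/(n\lambda)\le1/2$. Then*
$$E\,F_P^J(f_D^J)\le V_P(J)+6\rho,\tag{3}$$
$$E\,|V_D(J)-V_P(J)|\le6\rho+\sqrt{3\rho A^J(\lambda)}+n^{-1/2}.\tag{4}$$

### 6.2. Proof of Theorem 1

By Lemma 3 we may assume Condition 2. Put $a_n=\max_JA^J(\lambda_n)$, which tends to $0$. Since $\rho_n\to0$ and $n^{-1}\le\lambda_n\rho_n$, the right side of (4) is $o(\sqrt{\rho_n})$. By Markov's inequality, applied to each of the $2^d$ sets $J$, the event
$$\Omega_n=\left\{|V_D(J)-V_P(J)|<\tfrac12\sqrt{\rho_n}\ \text{ for all }J\right\}$$
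has probability tending to $1$.

(1) Take $n$ so large that the upper bound in (2) holds and $a_n+\sqrt{\rho_n}\le\min\{\delta_n,\epsilon_0/2\}$. Recall that $V_P(J)=\mathcal R^*_J+A^J(\lambda_n)$. On $\Omega_n$, for $J\in\mathcal J$ and $J'=J\cup\{i\}$, we therefore have
$$V_D(J')-V_D(J)<a_n+\sqrt{\rho_n}\le\min\{\delta_n,\epsilon_0/2\}\qquad\text{if }J'\in\mathcal J,\tag{5}$$
$$V_D(J')-V_D(J)>\epsilon_0-A^J(\lambda_n)-\sqrt{\rho_n}\ge\epsilon_0/2\qquad\text{if }J'\notin\mathcal J.\tag{6}$$

The algorithm starts at $\emptyset\in\mathcal J$. At any $J\in\mathcal J$ other than $J_*$, some extension lies in $\mathcal J$. By (5) and (6), the algorithm selects such an extension and does not stop. It therefore reaches $J_*$. No extension of $J_*$ lies in $\mathcal J$, so by (6) and (2) every increment there exceeds $\delta_n$. Hence $\widehat J=J_*$ on $\Omega_n$.

(2) We have
$$0\le\mathcal R_P(f_D^{J_*})-\mathcal R^*\le F_P^{J_*}(f_D^{J_*})-\mathcal R^*.$$
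By (3), the last expression has expectation at most $a_n+6\rho_n$, so both differences tend to $0$ in probability. On $\Omega_n$ we have $\widehat f=f_D^{J_*}$ and $|V_D(\widehat J)-\mathcal R^*|\le a_n+\sqrt{\rho_n}$. All three limits follow. ∎

## 7. Discussion

Lemma 4 takes the place of DGK's uniform deviation bound and of the oracle inequalities built on it. The single event $\Omega_n$ takes the place of their conditioning along paths.

For Lipschitz losses, one could also remove the entropy condition by using the Rademacher bound for RKHS balls [Bartlett and Mendelson, 2002]. That route still needs symmetrization and the contraction principle. Its error bound is of order $(n\lambda_n)^{-1/2}$, the same as the margin in Corollary 2(b), so it does not give probability tending to $1$ with a fixed $C$. For the same reason, the margin in DGK's proof carries a factor $\sqrt\tau$ with $\tau\to\infty$. The bound (4) is $o((n\lambda_n)^{-1/2})$, which removes this factor.

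Our argument uses only first moments. It does not give the exponential tail bounds on which DGK base their separate extension to growing dimension, and we make no claim about that extension.

## Appendix A. Minimizers on the restricted spaces

Functions in $H$ are measurable and satisfy $\|f\|_\infty\le\|f\|_H$. So $\{f\in H:f\circ\pi_J=0\}$ is a closed subspace, and $f\mapsto f\circ\pi_J$ is an isometry from its orthogonal complement onto $H^J$. Hence $H^J$ is a separable Hilbert space of measurable functions, with $\|g\|_\infty\le\|g\|_{H^J}$.

Fix $J$ and drop it from the notation. The functional $F_Q$ is continuous and nonnegative. By convexity of $L$, for $0<t<1$,
$$F_Q((1-t)f+tg)\le(1-t)F_Q(f)+tF_Q(g)-\lambda t(1-t)\|f-g\|^2.$$
Taking $t=1/2$ shows that minimizing sequences are Cauchy, so $f_Q$ exists and is unique. Taking $f=f_Q$, subtracting $F_Q(f_Q)$, dividing by $t$ and letting $t\to0$ gives
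$$F_Q(g)-F_Q(f_Q)\ge\lambda\|g-f_Q\|^2.\tag{7}$$
Since $F_Q(f_Q)\le F_Q(0)\le1$, we also have
$$\mathcal R_Q(f_Q)\le1,\qquad\|f_Q\|_\infty\le\|f_Q\|\le\lambda^{-1/2}.\tag{8}$$

For measurability, take a dense sequence $(u_j)$. The first $u_j$ with $F_D(u_j)<\inf_iF_D(u_i)+1/m$ is a measurable function of $D$, and by (7) it converges to $f_D$ as $m\to\infty$.

## Appendix B. Proof of Lemma 4

We again drop $J$, and write $K=K(\lambda)$ and $A=A^J(\lambda)$. By (8), all losses below are bounded and (1) applies to them.

*Step 1: replacing one observation.* Let $D'$ be $D$ with $Z_1$ replaced by an independent copy $Z'$. Put
$$f=f_D,\qquad g=f_{D'},\qquad \Delta=E[\mathcal R_P(f)-\mathcal R_D(f)].$$
Symmetry and independence give
$$E\,\ell(Z_1,f)=E\,\ell(Z',g)=E\,\mathcal R_D(f)\le1,\qquad E\,\ell(Z_1,g)=E\,\ell(Z',f)=E\,\mathcal R_P(f).$$
Add the inequalities (7) for $D$ and $D'$. The penalties and the shared observations cancel, leaving
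$$2n\lambda\|f-g\|^2\le\ell(Z_1,g)-\ell(Z_1,f)+\ell(Z',f)-\ell(Z',g).$$
Thus $E\|f-g\|^2\le\Delta/(n\lambda)$, and in particular $\Delta\ge0$. By (1) and the Cauchy–Schwarz inequality,
$$\Delta^2=\big(E[\ell(Z_1,g)-\ell(Z_1,f)]\big)^2\le K\,E\|f-g\|^2\;E[1+\ell(Z_1,f)+\ell(Z_1,g)]\le\rho\Delta(3+\Delta).$$
Since $\rho\le1/2$, it follows that $\Delta\le6\rho$.

*Step 2: comparison with the population minimizer.* Let $h=f_P$, which is not random, and set
$$U=F_P(f)-F_P(h)\ge0,\qquad U'=F_D(h)-F_D(f)\ge0.$$
Because $E\,\mathcal R_D(h)=\mathcal R_P(h)$, we have $EU+EU'=\Delta\le6\rho$. The bound on $EU$ is (3). For (4), write
$$V_D(J)-V_P(J)=-U'+\{\mathcal R_D(h)-\mathcal R_P(h)\}.$$
The definition of $A$ gives $\lambda\|h\|^2\le A$. Hence, by (1) and (8),
$$E[\ell(Z,h)-\ell(Z,0)]^2\le K\|h\|^2\{1+\mathcal R_P(h)+\mathcal R_P(0)\}\le3n\rho A.$$
Since $0\le\ell(Z,0)\le1$, the standard deviation of $\ell(Z,h)$ is at most $\sqrt{3n\rho A}+1$. Therefore
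$$E|\mathcal R_D(h)-\mathcal R_P(h)|\le\sqrt{3\rho A}+n^{-1/2}.$$
Together with $EU'\le6\rho$, this proves (4). ∎

## References

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.* **3** 463–482.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

Dasgupta, S., Goldberg, Y. and Kosorok, M. R. (2019). Feature elimination in kernel machines in moderately high dimensions. *Ann. Statist.* **47** 497–526. arXiv:1304.5245.

Guyon, I., Weston, J., Barnhill, S. and Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. *Machine Learning* **46** 389–422.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms.* Cambridge University Press.

Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **11** 2635–2670.

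Srebro, N., Sridharan, K. and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines.* Springer, New York.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* **15** 1397–1437.

Zhou, L., Dai, Z., Koehler, F. and Srebro, N. (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.
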